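\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{The Optimal Accuracy--Privacy--Bandwidth Trade-off for Federated Aggregation over the Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately a parameter server (PS) can average the $d$-dimensional gradients of $n$ clients through $N$ uses of a Gaussian multiple access channel (MAC), under a power constraint $P\ge1$ and $(\epsilon,\delta)$ differential privacy (DP).
We show that a hybrid analog--digital scheme attains, up to logarithmic factors, the mean square error
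\[
\frac1n+\frac{d}{n^2\epsilon^2}+(nP)^{-N/\max\{d,\,2(d-N)\}} .
\]
Two converses show that this is optimal up to a factor $n^{o(1)}$.
The first holds for every $N$ and every protocol with unlimited feedback, when $d=n^{o(1)}$.
The second holds in every dimension for one-round schemes with $N\le d/2$.
Neither assumes any structure of the encoders.
The optimal exponent changes form at $N=d/2$ and is not the one predicted by capacity: at fixed $P$ and $N<d$, the exponent of the cut-set bound is too large by a factor between two and four.
By comparison, schemes that decode each client separately have an error that decays only as $1/\log n$.
\end{abstract}

\section{Introduction}
Each iteration of federated learning (FL) requires a parameter server (PS) to estimate the average of the gradients held by its clients.
In a wireless network the gradients share a multiple access channel (MAC), and the received signal must not expose the data of any client.
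Sonee and Rini \cite{SR} ask for the trade-off among accuracy, differential privacy (DP) and channel resources in this setting.
Building on \cite{CT,cpSGD}, they optimize one family of schemes, in which quantized and perturbed gradients are decoded individually.
The underlying question is what the best of \emph{all} schemes achieves.

The answer is understood when the number $N$ of channel uses is at least the dimension $d$.
Uncoded transmission is then optimal or order-optimal for estimation \cite{Gastpar,LBO}, and the superposition of the clients' noise provides privacy \cite{STL,LS}.
Models are often much larger than the bandwidth, however \cite{AG}, and for $\beta=N/d<1$ the standard approaches are far from the standard bound.
Individual decoding delivers $O(N\log(1+nP))$ bits, so its mean square error (MSE) decays no faster than $1/\log n$ \cite{ZDJW}.
Linear analog encoding has worst-case MSE at least $1-\beta$.
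The cut-set bound, on the other hand, only excludes errors below the order $(n^2P)^{-\beta}$.
Lattice codes compute sums directly \cite{NG}.
Using them, Jha and Mayekar \cite{JM} determine the channel uses needed for stochastic optimization up to a factor logarithmic in $n$.
That precision does not determine the error for a given $N<d$, because even a constant factor in $N$ changes the error by a power of $n$.
For noiseless separate links, the trade-off is found in \cite{CSOK}.

\subsubsection*{Contributions}
We show that the channel contributes an error of order $(nP)^{-E(\beta)}$, where
\begin{equation}\label{eq:E}
E(\beta)=\begin{cases}\dfrac{\beta}{2(1-\beta)},&\beta\le 1/2,\\[2mm] \beta,&\beta\ge1/2,\end{cases}
\end{equation}
and that this error simply adds to that of a trusted curator.
Th.~\ref{th:ach} attains it for all $n$, $d$ and $N$.
Th.~\ref{th:fb} gives a matching converse for arbitrary interactive protocols, with a loss polynomial in $d$ and $\log(2nP)$.
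Th.~\ref{th:dim} removes all dependence on $d$ for one-round schemes with $\beta\le1/2$.
One case is not settled: that of $d$ polynomial in $n$ and $N<d$, combined with either feedback or $\beta>1/2$.

The converses quantify an obstruction that capacity arguments miss.
A receiver that decodes a sum of $m$ integers also decodes its random low-order digits, which occupy the channel and carry no useful information.
We prove that no code avoids this cost.
A related cost of counting appears in the streaming coin problem \cite{BGW}.
The first converse uses the Fourier method for small-ball probabilities \cite{Halasz}.
The scheme builds on hybrid analog--digital coding \cite{MP}, on the Poisson binomial mechanism \cite{COK}, and on the observation that sparse participation amplifies privacy \cite{CSOK}.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$.
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_p$ the $p$-norm.
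Logarithms are natural unless a base is shown.
The letters $c,C,C_0,C_1$ denote positive absolute constants; $c$ and $C$ may change between occurrences.

\section{System Model and Problem Formulation}
\subsection{FL model with efficiency and privacy}
Client $i\in[n]$ holds a vector $u_i$ in the unit ball of $\R^d$, such as its normalized local gradient.
It also has private randomness, and all parties share a random variable $W$.
In channel use $t\in[N]$ the PS receives
\begin{equation}
Y_t=\sum_{i\in[n]}X_{i,t}+Z_t,
\end{equation}
where the $Z_t$ are independent standard Gaussians.
It then outputs an estimate $\hat\mu$ computed from $W$ and $Y=(Y_1,\dots,Y_N)$.

In a \emph{one-round} scheme, $X_i=(X_{i,t})_{t\in[N]}$ is any function of $u_i$, $W$ and the private randomness of client $i$.
In a \emph{feedback} protocol, $X_{i,t}$ may also depend on $Y_1,\dots,Y_{t-1}$.
This covers any number of training iterations with a perfect downlink, provided that they use the uplink $N$ times in total.
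Two constraints are imposed.

\noindent{\bf (i) The communication constraint} requires $\Ex\|X_i\|^2\le NP$ for every $i$ and every dataset $(u_1,\dots,u_n)$.

\noindent{\bf (ii) The privacy constraint} requires the view $(W,Y)$ of the PS to be $(\epsilon,\delta)$-DP.
That is, its laws $\mathsf P,\mathsf P'$ under any two datasets differing in one client satisfy $\mathsf P(\mathcal F)\le e^\epsilon\mathsf P'(\mathcal F)+\delta$ for all events $\mathcal F$.

As in \cite{STL,LS}, privacy concerns what the PS receives.
The per-codeword power constraint and the per-message privacy of \cite{SR} are more restrictive, so our converses apply to them too.
Throughout, $P\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/(100n)$.

\subsection{Optimization setting}
Let the $u_i$ be i.i.d.\ from an unknown distribution $\nu$ on the unit ball, with mean $\mu(\nu)$.
The MSE of a scheme is
\begin{equation}\label{eq:D}
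D=\sup_\nu\ \Ex\|\hat\mu-\mu(\nu)\|^2 .
\end{equation}
Let $D^*_{1}$ and $D^*_{\rm fb}\le D^*_1$ be the infima of $D$ over one-round schemes and over feedback protocols that satisfy (i) and (ii).
We compare them with
\begin{equation}\label{eq:R}
\mathcal R=\min\Big\{1,\ \frac1n+\frac d{n^2\epsilon^2}+(nP)^{-E}\Big\},
\end{equation}
where $E=E(N/d)$.
We also set $\Lambda=\log(e\,ndP/\delta)$.

\subsection{Preliminaries}
Besides Hoeffding's inequality and basic properties of entropy, we use four standard facts.

(F1) If a mechanism has R\'enyi divergence of order $\alpha>1$ at most $\epsilon_0$ between all neighboring datasets, then it is $(\epsilon_0+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP \cite{Mironov}.

(F2) If an event has probability at most $p$ under $\mathsf Q$, then its probability under $\mathsf P$ is at most $(\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2)/\log(1/p)$.

(F3) A real polynomial $f$ of degree at most $k$ on an interval $I$ satisfies Markov's inequality $\max_I|f'|\le2k^2\max_I|f|/|I|$.
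Consequently $\max_I|f|\le8k^2|I|^{-1}\int_I|f|$ for $k\ge1$.

(F4) A coordinate of a uniform unit vector in $\R^d$ exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$.
A chi-square variable satisfies $\Pr(\chi^2_N\le xN)\le(ex)^{N/2}$.
An $N\times r$ standard Gaussian matrix has expected norm at most $\sqrt N+\sqrt r$.

\section{Main Results}
Secs.~\ref{sec:quant} and \ref{sec:hybrid} describe the scheme, and Sec.~\ref{sec:conv} states the converses.
The scheme aims at an MSE of order $1/m$, where
\begin{equation}\label{eq:m}
m=\min\Big\{n,\ \frac{n^2\epsilon^2}{64d\Lambda^2},\ \frac{(nP)^{E}}{C_0\Lambda^6}\Big\}
\end{equation}
and $C_0$ is large.
If $m<1$ or $n<4$, the clients stay silent and the PS outputs zero.
Assume otherwise from now on.

\subsection{Poisson quantization}\label{sec:quant}
The scheme sends $r$ coordinates digitally and $s=d-r\le N$ coordinates in analog form.
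Here $r=\max\{N,d-N\}$ if $N<d$, and $r=0$ otherwise.
The shared randomness consists of a uniform orthogonal matrix $U$ and independent uniform signs $\eta\in\{\pm1\}^s$.

Client $i$ clips every coordinate of $\sqrt{d/(4\Lambda)}\,Uu_i$ to $[-1,1]$ and splits the result into $g_i\in\R^r$ and $g_i'\in\R^s$.
It then draws independent integers
\begin{equation}
k_{i,j}\sim\mathrm{Poisson}\Big(\frac mn(2+g_{i,j})\Big),\qquad j\in[r].
\end{equation}
This one step quantizes, subsamples and privatizes.
The sum $S=\sum_ik_i$ has independent Poisson entries with means $m(2+\bar g_j)$, where a bar denotes the average over clients.

\subsection{Hybrid analog--digital transmission}\label{sec:hybrid}
Let $A\in\R^{N\times r}$ be the fixed matrix given by Lemma~\ref{lem:A} in the Appendix.
Client $i$ draws $\zeta_i\sim\mathcal N(0,I_s)$ and sends
\begin{equation}
X_{i,t}=(Ak_i)_t+\mathbf 1_{\{t\le s\}}\Big(\frac{\sqrt m}{n}\eta_tg'_{i,t}+\frac{\zeta_{i,t}}{\sqrt n}\Big).
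\end{equation}
The PS first treats the analog layer as noise.
Let $\Sigma$ be diagonal, with first $s$ entries $3m$ and remaining entries $1$, and let $m_+=\lceil6m+\Lambda\rceil$.
The PS computes
\begin{equation}
\hat S=\arg\min_{k\in\{0,\dots,m_+\}^r}\|\Sigma^{-1/2}(Y-Ak)\|.
\end{equation}
It estimates $\bar g_j$ by $\hat S_j/m-2$ and $\bar g'_t$ by $\eta_t(Y-A\hat S)_t/\sqrt m$.
Finally it inverts the scaling and the rotation, and projects onto the unit ball.

\begin{theorem}\label{th:ach}
For all $n,d,N$, this one-round scheme satisfies (i) and (ii).
For every dataset it has $\Ex\|\hat\mu-\bar u\|^2\le C\Lambda^7\mathcal R$.
Hence $D_1^*\le C\Lambda^7\mathcal R$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{remark}
The exponent \eqref{eq:E} comes from a budget of $\frac N2\log(nP)$ nats.
A digital coordinate has range of order $m$ and so costs $\log m$.
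Up to $N$ digital coordinates cost only half of this, because the clients' signals add coherently.
Up to $N$ analog coordinates also cost half, because their low-order digits lie below the noise.
Thus $2N$ coordinates are available at half price, which explains the change at $d=2N$.
\end{remark}

\subsection{Results for the solution of the optimization problem}\label{sec:conv}
The next two theorems are the main results.
Both hold even without the privacy constraint.

\begin{theorem}\label{th:fb}
For $N<d$, every feedback protocol satisfying (i) has
\begin{equation}
D\ge\big(Cd\log(2nP)\big)^{-34}\,(nP)^{-E}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fb}.
\end{IEEEproof}

\begin{theorem}\label{th:dim}
For $N\le d/2$, every one-round scheme satisfying (i) has
\begin{equation}
D\ge c\,e^{-5\sqrt{\log(9nP)}}\,(nP)^{-E}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
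See Appendix~\ref{app:dim}.
\end{IEEEproof}

The other two terms of \eqref{eq:R} are known to be necessary even for a trusted curator.
Appendix~\ref{app:known} recalls the proof, which is the fingerprinting argument of \cite{DSSUV,BSU}.

\begin{lemma}\label{lem:known}
$D^*_{\rm fb}\ge c\min\{1,\ 1/n+d/(n^2\epsilon^2)\}$.
\end{lemma}

For $N\ge d$ we have $(nP)^{-E}\le1/n$, so Lemma~\ref{lem:known} already matches Th.~\ref{th:ach}.
Combining the bounds gives the following.

\begin{corollary}\label{cor}
Let $n\to\infty$, with $d$, $P$ and $1/\delta$ at most polynomial in $n$.
\begin{enumerate}
\item If $d=n^{o(1)}$, then for every $N$ both $D^*_{\rm fb}$ and $D^*_1$ equal $\mathcal R\,n^{o(1)}$. For fixed $d$ the factor is polylogarithmic in $n$.
\item If $N\le d/2$ or $N\ge d$, then $D_1^*=\mathcal R\,n^{o(1)}$ with no further condition on $d$.
\end{enumerate}
\end{corollary}

\begin{remark}
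For the loss $\frac12\|w-u\|^2$, the excess risk of a model $w$ is $\frac12\|w-\mu(\nu)\|^2$.
Cor.~\ref{cor} therefore gives the optimal excess risk for this loss.
Likewise, Th.~\ref{th:fb} limits every FL algorithm for smooth, strongly convex losses that has $N$ channel uses in total.

In the other direction, consider a $\lambda$-strongly convex, $\kappa\lambda$-smooth training loss whose local gradients have norm at most one on a convex feasible set.
Projected gradient descent with step $1/(\kappa\lambda)$ contracts distances by $1-1/\kappa$.
If each of $T$ iterations uses the scheme of Th.~\ref{th:ach} with privacy $(\epsilon/T,\delta/T)$, the triangle inequality gives
\[
\big(\Ex\|w_T-w^*\|^2\big)^{1/2}\le e^{-T/\kappa}\|w_0-w^*\|+\frac{\sqrt{C\Lambda^7\mathcal R}}{\lambda},
\]
with $\Lambda$ and $\mathcal R$ evaluated at the per-iteration parameters.
\end{remark}

\section{Comparison of Exponents}
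Fix $d$ and $N$, and let $P=n^p$, $\epsilon=n^{-a}$ and $\delta=n^{-2}$, with $p\ge0$ and $0\le a\le1$.
By Cor.~\ref{cor}, the optimal MSE with or without feedback is $n^{-\gamma+o(1)}$, where
\begin{equation}
\gamma=\min\{1,\ 2-2a,\ (1+p)E(\beta)\}.
\end{equation}
Table~\ref{tab} evaluates this for $p=a=0$.
The cut-set bound would allow the curator's error $1/n$ at $N=d/2$, whereas in fact all $d$ channel uses are needed.
For $\beta<1$ and fixed $P$, privacy has no effect on the exponent as long as $\epsilon\ge n^{-1+E/2}$.

\begin{table}[htbp]
\caption{Exponent $\gamma$ of the MSE at fixed $P$ and $\epsilon$}
\label{tab}
\centering
\begin{tabular}{l|ccccc}
$N/d$ & $1/10$ & $1/4$ & $1/3$ & $1/2$ & $3/4$\\ \hline
Individual decoding & 0&0&0&0&0\\
Linear analog &0&0&0&0&0\\
Optimal (Cor.~\ref{cor}) & $1/18$ & $1/6$ & $1/4$ & $1/2$ & $3/4$\\
Cut-set and sampling bound & $1/5$ & $1/2$ & $2/3$ & 1 & 1
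\end{tabular}
\end{table}

\section{Conclusion}
The error of private aggregation over the Gaussian MAC was shown to be the error of a trusted curator plus a channel term $(nP)^{-E(N/d)}$.
This holds up to $n^{o(1)}$ factors for all protocols when $d=n^{o(1)}$, and in every dimension for one-round schemes with $N\le d/2$.
It remains open whether the dependence on $d$ can be removed from Th.~\ref{th:fb}.
The decoder of Th.~\ref{th:ach} performs a closest-point search, and we do not claim that it is efficient.

\appendices
\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
If $m<1$ or $n<4$, the zero estimate has error at most $1\le C\Lambda^7\mathcal R$.
Assume therefore that $m\ge1$ and $n\ge4$.
For $N\ge d$ there is no digital layer, and the steps involving $A$ are omitted.

\begin{lemma}\label{lem:A}
Let $N<d$ and $\mathcal K=\{-m_+,\dots,m_+\}^r\setminus\{0\}$.
There is a matrix $A$ with $\|A\|^2\le NnP/(24dm)$ and
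\begin{equation}\label{eq:theta}
\sum_{k\in\mathcal K}\exp\Big(-\frac{\|\Sigma^{-1/2}Ak\|^2}{8\Lambda}\Big)\le\frac1e .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Draw the entries of $A$ independently from $\mathcal N(0,a^2)$, with $a^2=NnP/(1536d^2m)$.
Since $N\le r\le d$, (F4) and Markov's inequality give $\|A\|\le8a\sqrt d$ with probability at least $3/4$.
This is the required norm bound.
It now suffices to show that the sum in \eqref{eq:theta} has expectation at most $0.1$.

Let $\gamma=Na^2/(4\Lambda(3m)^{s/N})$.
The expectation of the term indexed by $k$ is
\[
\prod_{t\in[N]}\Big(1+\frac{a^2\|k\|^2}{4\Lambda\Sigma_{tt}}\Big)^{-1/2}\le\Big(1+\frac{\gamma\|k\|^2}{N}\Big)^{-N/2},
\]
by convexity of $x\mapsto\log(1+e^x)$.
The right side equals $\Ex e^{-\tau\|k\|^2}$, where $\tau=\gamma\chi^2_N/(2N)$.
So the expected sum is at most $\Ex[\vartheta(\tau)^r-1]$, with $\vartheta(\tau)=\sum_{|l|\le m_+}e^{-\tau l^2}$.

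Put $\tau_0=\log(100r)$.
If $\tau>\tau_0$, then $\vartheta(\tau)\le1+3e^{-\tau}$, and so $\vartheta(\tau)^r-1\le0.04$.
For smaller $\tau$ we use
\[
\vartheta(\tau)\le\min\{2m_++1,\ 1+\sqrt{\pi/\tau}\}.
\]
Let $j_0=\lceil\log_2(2m_++1)\rceil$, and cut $(0,\tau_0]$ at the points $4^{-j}\tau_0$, $0\le j\le j_0$.
On the piece with right endpoint $4^{-j}\tau_0$ we have $\vartheta\le3\cdot2^j$.
By (F4), this piece has probability at most $2^{-jN}(2e\tau_0/\gamma)^{N/2}$.
Bounding $N$ factors of $\vartheta^r$ by $3\cdot 2^j$ and the others by $2m_++1$ gives
\begin{align*}
\Ex[\vartheta^r;\tau\le\tau_0]&\le(j_0+1)(2m_++1)^{r-N}\Big(\frac{18e\tau_0}{\gamma}\Big)^{N/2}\\
&\le\Big(\frac{C\Lambda^2}{\beta}\Big)^{d}m^{(d+r-N)/2}(nP)^{-N/2}.
\end{align*}
Here we used $2m_++1\le17m\Lambda$, the bounds $j_0,\tau_0\le C\Lambda$, and $2(r-N)+N+s=d+r-N$.

Now $d+r-N=\max\{d,2(d-N)\}=N/E$.
Also $\beta\ge1/\Lambda$, since otherwise $(nP)^E\le e$ and $m<1$.
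By \eqref{eq:m}, the last display is thus at most $(C/\sqrt{C_0})^d\le0.05$.
\end{IEEEproof}

\emph{Power.}
Since $m\le n$, we have $\Ex k_{i,j}^2\le12m/n$, and hence $\Ex\|Ak_i\|^2\le NP/2$.
The analog term has mean zero given $k_i$.
Its energy is at most $s(m/n^2+1/n)\le N/2$.
This proves (i).

\emph{Privacy.}
Fix $W$.
The output is a post-processing of $r$ Poisson variables $S_j$ and $s$ Gaussian variables $\sqrt m\,\eta_t\bar g'_t+\sum_i\zeta_{i,t}/\sqrt n$, all independent.
Take $\alpha=1+2\Lambda/\epsilon\in[3,3\Lambda/\epsilon]$.
Since $m\ge1$ forces $n\ge8\Lambda/\epsilon$, we have $2\alpha/n\le1$.

Changing one client moves a Poisson mean $\lambda\ge m$ to $\lambda(1+x)$, where $\lambda|x|\le2m/n$.
The R\'enyi divergence of order $\alpha$ between these laws is
\[
\frac{\lambda[(1+x)^\alpha-1-\alpha x]}{\alpha-1}\le\frac e2\,\alpha\lambda x^2\le\frac{6\alpha m}{n^2}.
\]
Each Gaussian variable has unit variance and contributes at most $2\alpha m/n^2$.
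The total is at most $6\alpha dm/n^2\le\epsilon/2$, and (F1) gives (ii).

\emph{Accuracy.}
By (F4), some coordinate is clipped with probability at most $2nde^{-2\Lambda}\le1/n$.
Since $\Ex e^{S_j}\le e^{6m}$, some $S_j$ exceeds $m_+$ with probability at most $de^{-\Lambda}\le1/n$.

Given $U$ and $S$, the vector $\Sigma^{-1/2}(Y-AS)$ has independent centered entries.
They are sub-Gaussian with variance proxy one, because the signs $\eta_t$ are random and $m+2\le3m$.
The decoder therefore prefers $S+k$ to $S$ with probability at most $\exp(-\|\Sigma^{-1/2}Ak\|^2/8)$.
By \eqref{eq:theta}, these probabilities sum to at most $e^{-\Lambda}\le1/n$.

With $S$ in place of $\hat S$, each coordinate of $(\bar g,\bar g')$ is estimated with MSE at most $3/m$.
On the three bad events the squared error is at most $4$.
Hence
\[
\Ex\|\hat\mu-\bar u\|^2\le\frac{4\Lambda}d\cdot\frac{3d}m+\frac{12}n\le\frac{24\Lambda}m\le C\Lambda^7\mathcal R .
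\]
The bound on $D_1^*$ follows from $\Ex\|\bar u-\mu(\nu)\|^2\le1/n$.

\section{Proof of Theorem \ref{th:fb}}\label{app:fb}
Symbols introduced in this appendix and the following ones are local.
For a sufficiently large $C_1$, set
\begin{align*}
K&=\lceil C_1d\log(2nP)\rceil,&\sigma&=K\sqrt{nP},\\
\Delta&=K^{-16}(nP)^{-E/2},&\rho&=K^5\Delta .
\end{align*}
Let $\theta$ be uniform on $\Theta=[1/4,3/4]^d$.
Given $\theta$, let $u_i=B_i\mathbf e_{J_i}$, where $J_i$ is uniform on $[d]$, $B_i\sim\mathrm{Bernoulli}(\theta_{J_i})$, and $\mathbf e_j$ is the $j$-th unit vector.
The mean is $\theta/d$.
With $\hat\theta=d\hat\mu$, we will prove
\begin{equation}\label{eq:goal}
\Pr(\|\hat\theta-\theta\|\le\Delta)\le1/2 .
\end{equation}
This gives $D\ge\Delta^2/(2d^2)\ge K^{-34}(nP)^{-E}$, as required.

Let $\omega$ collect all shared and private randomness together with $J_1,\dots,J_n$.
It is independent of $\theta$.
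Given $\omega$ and a transcript $y\in\R^N$, each client has only two possible inputs, so
\[
X_{i,t}=a_{i,t}+B_iv_{i,t},
\]
where $a_{i,t}$ and $v_{i,t}$ depend only on $\omega$ and $y_1,\dots,y_{t-1}$.
Let $a_i,v_i\in\R^N$ be the corresponding vectors.
The density of $Y$ at $y$, given $(\omega,\theta)$, is
\begin{equation}\label{eq:L}
L_y(\theta)=\Ex_\theta\,\varphi\Big(y-\sum_i(a_i+B_iv_i)\Big).
\end{equation}
Here $\varphi$ is the standard Gaussian density, and $\Ex_\theta$ averages over independent bits $B_i$ with $y$ fixed.
We bound $L_y$ separately for each transcript, which is how feedback is handled.

\subsection{The volume of typical transcripts}
Let $T_t$ contain the $\min\{K,n\}$ clients with the largest $|v_{i,t}|$, with ties broken by index.
Put $\tilde v_{i,t}=v_{i,t}\mathbf 1_{\{i\notin T_t\}}$, and define $b\in\R^N$ and $M\in\R^{N\times d}$ by
\[
b_t=\sum_{i\notin T_t}a_{i,t},\qquad M_{tj}=\sum_{i:J_i=j}\tilde v_{i,t}.
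\]
Let $s_1\ge\dots\ge s_N$ be the singular values of $M$, and set
\[
\gamma_j=(1+s_j^2/\sigma^2)^{1/2},\qquad\Gamma(y)=\prod_{j\in[N]}\gamma_j .
\]
Consider the conditions
\begin{equation}\label{eq:typ}
\sum_i\|\tilde v_i\|^2\le KnP,\qquad\|y-b-M\theta\|\le\sigma .
\end{equation}
Given $\omega$, let $\mathcal Y$ be the set of $y$ that satisfy \eqref{eq:typ} for some $\theta\in\Theta$.

\begin{lemma}\label{lem:vol}
The pair $(Y,\theta)$ satisfies \eqref{eq:typ} with probability at least $0.97$.
For every $\omega$, $\int_{\mathcal Y}\Gamma(y)^{-1}dy\le7^d\sigma^N$.
\end{lemma}
\begin{IEEEproof}
First fix $(\omega,\theta,y)$ and draw the bits independently.
Fix $t$ and order the clients by decreasing $|v_{i,t}|$.
Each client independently has $|X_{i,t}|\ge|v_{i,t}|/2$ with probability at least $1/4$.
By Hoeffding's inequality and a union bound, except with probability $33e^{-K/32}$, this holds for at least $l/8$ of the first $l$ clients, simultaneously for all $K\le l\le n$.
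Summation by parts then gives
\begin{equation}\label{eq:c1}
\sum_i\tilde v_{i,t}^2\le32\sum_iX_{i,t}^2 .
\end{equation}
Hoeffding's inequality also gives, except with probability $2e^{-2K}$,
\begin{equation}\label{eq:c2}
\Big(\sum_i\tilde v_{i,t}(B_i-\theta_{J_i})\Big)^2\le K\sum_i\tilde v_{i,t}^2 .
\end{equation}

In the actual protocol the bits and $Y$ are dependent.
However, $\Ex\|Y\|^2\le N(1+n^2P)$, so
\[
I(B;Y\mid\omega,\theta)\le\tfrac N2\log(1+n^2P)\le N\log(2nP).
\]
Apply (F2) with $p=35Ne^{-K/32}$.
It shows that \eqref{eq:c1} and \eqref{eq:c2} hold for all $t$ with probability at least $0.99$ under the actual law.
By Markov's inequality, each of $\sum_i\|X_i\|^2\le100nNP$ and $\|Z\|^2\le100N$ also holds with probability at least $0.99$.

On these events, $\sum_i\|\tilde v_i\|^2\le3200nNP\le KnP$.
Moreover,
\[
(Y-b-M\theta)_t=\sum_i\tilde v_{i,t}(B_i-\theta_{J_i})+\sum_{i\in T_t}X_{i,t}+Z_t,
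\]
and this vector has norm at most $77\sqrt{KNnP}\le\sigma$.

For the second claim, let $\theta'\sim\mathcal N(0,I_d)$, and generate $y_t\sim\mathcal N(b_t+(M\theta')_t,\sigma^2)$ successively for $t\in[N]$.
This is well defined because row $t$ of $(b,M)$ depends only on the past.
The resulting probability density is
\[
\frac{\exp\big(-\frac12\min_{x\in\R^d}\{\|x\|^2+\|y-b-Mx\|^2/\sigma^2\}\big)}{(2\pi)^{N/2}\sigma^N\Gamma(y)} .
\]
On $\mathcal Y$ the minimum is at most $d+1$.
Integrating over $\mathcal Y$ proves the claim.
\end{IEEEproof}

\subsection{Coherent gain lowers the likelihood}
Let $\{x\}\in[-1/2,1/2)$ denote $x$ modulo one.
For $\xi\in\R^N$, define $z(\xi)\in\R^n$ and $\Phi(\xi)\in\R^d$ by
\[
z_i(\xi)=\{\xi\cdot v_i\},\qquad\Phi_j(\xi)=\sum_{i:J_i=j}z_i(\xi).
\]
Fourier inversion in \eqref{eq:L} gives
\begin{equation}\label{eq:Fourier}
L_y(\theta)=\int e^{-2\pi^2\|\xi\|^2}\chi(\xi)\prod_i(1+\theta_{J_i}w_i)\,d\xi ,
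\end{equation}
where $w_i=e^{-2\pi\mathrm iz_i(\xi)}-1$, and $\chi$ has modulus one and does not depend on $\theta$.

Let $|z|\le1/2$, $w=e^{-2\pi\mathrm iz}-1$ and $p\in[1/4,3/4]$.
Then $|1+pw|^2=1-4p(1-p)\sin^2(\pi z)\le1-3z^2$.
Also $|w|\le2\pi|z|$, and $w(1+p\bar w)$ is within $5\pi^2z^2$ of $-2\pi\mathrm iz$.
Expanding the square shows that, for complex $|\zeta|\le1/200$,
\[
|1+(p+\zeta)w|^2\le1-2z^2+4\pi z\operatorname{Im}\zeta .
\]
Hence, for $\theta\in\Theta$, a unit vector $h\in\R^d$ and such $\zeta$, the product in \eqref{eq:Fourier} evaluated at $\theta+\zeta h$ has modulus at most
\begin{equation}\label{eq:prod}
\exp\big(-\|z(\xi)\|^2+2\pi(\operatorname{Im}\zeta)\,h\cdot\Phi(\xi)\big).
\end{equation}

\begin{lemma}\label{lem:halasz}
For $y\in\mathcal Y$ and all $\theta\in\Theta$, $L_y(\theta)\le K^N/\Gamma(y)$.
\end{lemma}
\begin{IEEEproof}
For a unit vector $\xi$, let $\Psi(\xi)=\sum_i\min\{1,(\xi\cdot v_i)^2\}$.
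We have $\|M^\T\xi\|\le\sum_i|\xi\cdot\tilde v_i|$.
By \eqref{eq:typ}, the at most $NK$ clients in $\bigcup_tT_t$ contribute at most $\sqrt N\sigma$ to this sum.
All other clients have $\tilde v_i=v_i$.
Writing $x=\min\{1,x\}\max\{1,x\}$ and using Cauchy--Schwarz, they contribute at most $\sqrt{\Psi(\xi)(n+KnP)}$.
Since $P\ge1$,
\begin{equation}\label{eq:psi}
\|M^\T\xi\|/\sigma\le\sqrt N+\sqrt{\Psi(\xi)} .
\end{equation}
Let $j_0$ be the number of $j$ with $\gamma_j\ge4\sqrt N$.
Let $V_j$ be the span of the first $j$ left singular vectors of $M$.
By \eqref{eq:psi}, $\Psi(\xi)\ge\gamma_j^2/4$ for every $j\le j_0$ and every unit $\xi\in V_j$.

Choose random clients $i_1,\dots,i_{j_0}$ successively.
At step $j$, take a unit $\xi_j\in V_j$ orthogonal to $v_{i_1},\dots,v_{i_{j-1}}$, and draw $i_j$ from
\[
p_j(i)=\min\{1,(\xi_j\cdot v_i)^2\}/\Psi(\xi_j).
\]
Put $\kappa_j=1/(Np_j(i_j))$.
For every $\xi$ we then have $\Ex\sum_j\kappa_jz_{i_j}(\xi)^2\le\|z(\xi)\|^2$.
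By \eqref{eq:prod} with $\zeta=0$ and Jensen's inequality,
\[
L_y(\theta)\le\Ex\int\exp\Big(-2\pi^2\|\xi\|^2-\sum_{j\le j_0}\kappa_j\{\xi\cdot v_{i_j}\}^2\Big)d\xi .
\]

Apply Gram--Schmidt to $v_{i_1},\dots,v_{i_{j_0}}$ and complete the result to an orthonormal basis.
In this basis $\xi\cdot v_{i_j}$ involves only the first $j$ coordinates, and the $j$-th coefficient is $\lambda_j\ge|\xi_j\cdot v_{i_j}|$.
For any $x_0$ and any $\kappa,\lambda>0$, summing over periods gives
\[
\int_\R e^{-2\pi^2x^2-\kappa\{\lambda x+x_0\}^2}dx\le\sqrt{\frac\pi\kappa}\Big(\frac1\lambda+\frac1{\sqrt{2\pi}}\Big),
\]
which is at most $3/(\sqrt\kappa\min\{1,\lambda\})$.
By construction,
\[
\kappa_j\min\{1,\lambda_j^2\}\ge\Psi(\xi_j)/N\ge\gamma_j^2/(4N).
\]
Integrate the coordinates from last to first.
A coordinate $j\le j_0$ gives a factor at most $6\sqrt N/\gamma_j$.
A coordinate $j>j_0$ gives $(2\pi)^{-1/2}\le4\sqrt N/\gamma_j$.
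Thus $L_y(\theta)\le(6\sqrt N)^N/\Gamma(y)$.
\end{IEEEproof}

\subsection{Accuracy lowers the likelihood}
Let $A_y$ be the set of $\theta\in\Theta$ at distance at least $\rho$ from the boundary of $\Theta$ that satisfy $\|\theta-\hat\theta(y)\|\le\Delta$ and $\|y-b-M\theta\|\le\sigma$.

\begin{lemma}\label{lem:dich}
For every $y$, at least one of the following holds:
\begin{align}
\max_\Theta L_y&\le K^{13d}\Delta^{d-N}+e^{-K^2},\label{eq:d1}\\
\int_{A_y}L_y&\le\frac{24}K\int_\Theta L_y+18K^4e^{-K^2}\vol(A_y).\label{eq:d2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\Xi=\{\xi:\|\xi\|\le K,\ \|z(\xi)\|\le K\}$.
Let $L^\Xi$ be the integral \eqref{eq:Fourier} restricted to $\Xi$.
By \eqref{eq:prod}, $|L_y-L^\Xi|\le e^{-K^2}$ and $|L^\Xi|\le\vol(\Xi)$ on $\Theta$.

\emph{Case 1: some unit $h$ has $|h\cdot\Phi(\xi)|\le1/\rho$ for all $\xi\in\Xi$.}
Fix $\theta\in A_y$.
By \eqref{eq:prod}, the polynomial $\zeta\mapsto L^\Xi(\theta+\zeta h)$ has modulus at most $e^{2\pi}$ on the complex disc $|\zeta|\le\rho$.
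By Cauchy's estimates, its Taylor polynomial of degree $K^2$ approximates it within $e^{-K^2}$ on $I=[-\rho/3,\rho/3]$.
So a real polynomial of degree at most $K^2$ is within $2e^{-K^2}$ of $L_y(\theta+xh)\ge0$ for $x\in I$.
By (F3),
\[
L_y(\theta)\le\frac{8K^4}{|I|}\int_IL_y(\theta+xh)\,dx+18K^4e^{-K^2}.
\]
Integrate this over $\theta\in A_y$.
Every line meets $A_y$ in a set of length at most $2\Delta$, and $8K^4\cdot2\Delta/|I|=24/K$.
This gives \eqref{eq:d2}.

\emph{Case 2: there is no such $h$.}
The bounded set $\Phi(\Xi)$ then spans $\R^d$.
Choose $\xi_1,\dots,\xi_d\in\Xi$ so that the matrix $F$ with columns $\Phi(\xi_j)$ has $|\det F|$ at least half its supremum.
By Cramer's rule, $\|F^{-1}\Phi(\xi)\|\le2\sqrt d$ for all $\xi\in\Xi$.
For every unit $h$ it follows that $1/\rho<2\sqrt d\,\|F^\T h\|$.
Hence $\|F^{-1}\|\le2\sqrt d\,\rho$.

Let $q=\lfloor1/(36K^2d^2\rho)\rfloor\ge1/(K^{10}\Delta)$.
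Consider the $q^d$ translates
\[
\Xi+\sum_jl_j\xi_j,\qquad l\in\{0,\dots,q-1\}^d .
\]
Suppose that two of them intersect, and let $k\ne0$ be the difference of their indices.
Then $\sum_jk_j\xi_j=\xi-\xi'$ for some $\xi,\xi'\in\Xi$.
Since $z$ is additive modulo one, the vector
\[
x=\sum_jk_jz(\xi_j)-z(\xi)+z(\xi')
\]
has \emph{integer} entries.
It also satisfies $\|x\|\le3K\|k\|_1$.
Therefore
\[
\|x\|_1\le\|x\|^2\le9K^2\|k\|_1^2\le9K^2d^{3/2}q\|k\| .
\]
Summing the entries of $x$ over each group $\{i:J_i=j\}$ gives the vector $Fk-\Phi(\xi)+\Phi(\xi')$, whose norm is thus at most $\|x\|_1$.
Applying $F^{-1}$ yields
\[
\|k\|\le4\sqrt d+18K^2d^2\rho q\|k\|\le4\sqrt d+\|k\|/2 .
\]
So $\|k\|\le8\sqrt d$, and no point lies in more than $(17\sqrt d)^d$ translates.
All translates lie in a cube of side $2Kdq$ in $\R^N$.
Hence
\[
\vol(\Xi)\le(17\sqrt d)^d(2Kdq)^Nq^{-d}\le K^{13d}\Delta^{d-N},
\]
which gives \eqref{eq:d1}.
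\end{IEEEproof}

\subsection{Completing the proof}
The prior has density $2^d$, and it gives mass at most $4d\rho$ to points within $\rho$ of the boundary.
By Lemma~\ref{lem:vol}, the probability in \eqref{eq:goal} is at most $0.03+4d\rho+\Ex_\omega\,\Pi$, where
\[
\Pi=2^d\int_{\mathcal Y}\int_{A_y}L_y(\theta)\,d\theta\,dy .
\]

If $N\ge d/2$, then $Ed=N$.
Using $\vol(A_y)\le(2\Delta)^d$ and Lemmas~\ref{lem:vol} and \ref{lem:halasz},
\[
\Pi\le28^dK^N\sigma^N\Delta^d\le K^{3d}(nP)^{N/2}\Delta^d=K^{-13d}.
\]

If $N<d/2$, then $2E(d-N)=N$.
In a basis of right singular vectors of $M$, the set $A_y$ lies in a box with $N$ sides of length $2\min\{\Delta,\sigma/s_j\}$ and $d-N$ sides of length $2\Delta$.
Thus $\vol(A_y)\le3^d\Delta^{d-N}/\Gamma(y)$, and Lemma~\ref{lem:vol} gives
\[
2^d\int_{\mathcal Y}\vol(A_y)\,dy\le K^{2d}(nP)^{N/2}\Delta^{d-N}.
\]
Since $2^d\int\!\int_\Theta L_y\,d\theta\,dy=1$, Lemma~\ref{lem:dich} yields
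\[
\Pi\le\frac{24}K+(nP)^{N/2}\Big(K^{15d}\Delta^{2(d-N)}+18K^{2d+4}e^{-K^2}\Big).
\]
The term containing $\Delta$ equals $K^{15d-32(d-N)}\le K^{-d}$.
The last term is at most $1/K$ for large $C_1$.
In both cases \eqref{eq:goal} follows.

\section{Proof of Theorem \ref{th:dim}}\label{app:dim}
The proof uses a self-similar random data distribution.
Accuracy forces the entropy of the received signal to exceed, by a large amount, that of a small subpopulation.
Self-similarity and the power constraint limit this excess.

\subsection{A self-similar prior}
Let $\lambda=\log(9nP)$ and $b=\lceil98e^{\sqrt\lambda}\rceil$.
To each node $\alpha$ of the infinite rooted $b$-ary tree, attach an independent atom $a_\alpha$ that is uniform on the unit ball.
A node at depth $j\ge0$ has weight $w_\alpha=\frac12(2b)^{-j}$, so its subtree has weight $t_j=(2b)^{-j}$.
Take $\nu=\sum_\alpha w_\alpha\delta_{a_\alpha}$.
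Each client independently draws a node according to the weights and holds its atom.

Let $\omega$ collect these draws and all shared and private randomness.
It is independent of the atoms.
Given $\omega$, client $i$ sends a deterministic function $x_i(u_i)$.
All entropies and mutual informations below are conditional on $\omega$ and averaged over it.

Write the channel noise as $\sum_\alpha\sqrt{w_\alpha}Z_\alpha$, with independent $Z_\alpha\sim\mathcal N(0,I_N)$.
For a node $\alpha$ at depth $j$, let $S_\alpha$ be the sum of the signals of the clients in its subtree.
With sums taken over the nodes $\alpha'$ of that subtree, define
\begin{align*}
Y_\alpha&=S_\alpha+\sum\sqrt{w_{\alpha'}}Z_{\alpha'},\qquad
\mu_\alpha=t_j^{-1}\sum w_{\alpha'}a_{\alpha'},\\
F_\alpha&=t_j^{-1}\sum w_{\alpha'}\sum_{i\in[n]}x_i(a_{\alpha'}).
\end{align*}
At the root $o$ we have $Y_o=Y$ and $\mu_o=\mu(\nu)$.
Given $\omega$, the law of $F_\alpha$ is the same at every node.

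Conditioned on the atoms and on the encoders' randomness, $S_\alpha$ is a sum of $n$ independent vectors with total mean $t_jF_\alpha$.
By (i), therefore,
\begin{equation}\label{eq:samp}
\Ex\|S_\alpha-t_jF_\alpha\|^2\le t_jnNP .
\end{equation}
By symmetry, the following quantities depend only on the depth $j$ of $\alpha$:
\[
h_j=h(Y_\alpha),\qquad D_j=\Ex\big\|\mu_\alpha-\Ex[\mu_\alpha\mid\omega,Y_\alpha]\big\|^2 .
\]

\subsection{Accuracy forces entropy growth}
We have $\mu_\alpha=\frac12a_\alpha+\frac1{2b}\sum_{\alpha'}\mu_{\alpha'}$, where the sum is now over the children of $\alpha$.
Given $\omega$, the pairs $(\mu_{\alpha'},Y_{\alpha'})$ and the pair $(a_\alpha,Z_\alpha)$ are mutually independent.
Also, $Y_\alpha$ is a function of $(a_\alpha,Z_\alpha)$ and the $Y_{\alpha'}$.
Revealing all of these to the estimator shows that $D_j\ge D_{j+1}/(4b)$.
Since $D_0\le D$, we obtain $D_j\le(4b)^jD$.

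Suppose that $D_j\le b^{-2}$, and fix one child $\alpha'$ of $\alpha$.
Let $O$ consist of the atoms and noise vectors in the subtree of $\alpha$ that lie outside the subtree of $\alpha'$.
Then $h_j-h_{j+1}=I(O;Y_\alpha)$.

The vector $\mu'=\mu_\alpha-\mu_{\alpha'}/(2b)$ is a function of $O$.
It can be estimated from $(\omega,Y_\alpha)$ with root mean square error at most $\sqrt{D_j}+1/(2b)\le3/(2b)$.
Moreover $h(\mu')\ge h(a_\alpha/2)\ge-\frac d2\log d$, because a ball of radius $1/2$ contains a cube of side $d^{-1/2}$.
The Gaussian maximum-entropy bound now gives
\[
h_j-h_{j+1}\ge-\frac d2\log d-\frac d2\log\frac{9\pi e}{2b^2d}\ge d\log\frac b7 .
\]
Summing over $j<k$, we conclude that
\begin{equation}\label{eq:grow}
(4b)^{k-1}D\le b^{-2}\ \Longrightarrow\ h_0-h_k\ge kd\log(b/7).
\end{equation}

\subsection{Self-similarity limits entropy growth}
For a random vector $V\in\R^N$, let $H(V,\tau)=I(V;V+\tau G)$, where $G$ is an independent standard Gaussian vector.
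For jointly distributed $V$ and $V'$,
\begin{equation}\label{eq:cmp}
H(V,\tau)\le H(V',\tau')+\frac N2\log\Big(1+\frac{\tau'^2+\frac1N\Ex\|V-V'\|^2}{\tau^2}\Big).
\end{equation}
Indeed, let $\tilde V=V+\tau G$ and $\tilde V'=V'+\tau'G'$, with independent noises.
Then $h(\tilde V)\le I(\tilde V;\tilde V')+h(\tilde V-\tilde V')$.
The first term is at most $H(V',\tau')$ by data processing, and the second is bounded by Gaussian maximum entropy.

Let $\alpha$ have depth $k$, and put $t=t_k$ and $\tau^2=nP/t$.
By \eqref{eq:samp} and \eqref{eq:cmp},
\begin{align*}
H(S_o,1)&\le H(F_o,\tau)+\tfrac N2\log(3nP/t),\\
H(F_o,\tau)=H(tF_\alpha,t\tau)&\le H(S_\alpha,\sqrt t)+\tfrac N2\log3 .
\end{align*}
Also $H(S_o,1)=h_0-\frac N2\log(2\pi e)$ and $H(S_\alpha,\sqrt t)=h_k-\frac N2\log(2\pi et)$.
Therefore
\begin{equation}\label{eq:limit}
h_0-h_k\le\tfrac N2\lambda+kN\log(2b).
\end{equation}

Since $N\le d/2$, we have
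\[
d\log(b/7)-N\log(2b)\ge(d-N)\log(b/98).
\]
By \eqref{eq:limit}, the hypothesis of \eqref{eq:grow} thus implies $k\log(b/98)\le E\lambda$.
It must therefore fail for $k=\lfloor E\lambda/\log(b/98)\rfloor+1$, and so
\[
D>b^{-2}\exp\Big(-E\lambda\frac{\log(4b)}{\log(b/98)}\Big)\ge b^{-2}e^{-E\lambda-3\sqrt\lambda}.
\]
The last step uses $\log(b/98)\ge\sqrt\lambda$, $\log392<6$ and $E\le1/2$.
As $b\le99e^{\sqrt\lambda}$, the theorem follows.

\section{Proof of Lemma \ref{lem:known}}\label{app:known}
For $u_i=\pm\mathbf e_1$ with a uniformly distributed mean, the Bayes risk given all the data is $2/(3(n+2))$.
This gives the term $1/n$.

Next let $\theta$ be uniform on $[-1,1]^d$.
Let $u_i=b_i/\sqrt d$, where $b_i\in\{\pm1\}^d$ has independent coordinates and mean $\theta$.
Let $\hat\theta$ be $\sqrt d\,\hat\mu$ clipped to $[-1,1]^d$, so that $\Ex\|\hat\theta-\theta\|^2\le dD$.
Put $A_i=(\hat\theta-\theta)\cdot(b_i-\theta)$, so that $|A_i|\le4d$.
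Differentiating the likelihood and integrating by parts gives
\begin{align*}
\sum_i\Ex A_i&=\sum_j\Ex\big[(1-\theta_j^2)\,\partial_j\Ex[\hat\theta_j\mid\theta]\big]\\
&=2\,\Ex[\theta\cdot\hat\theta]\ge d/3-dD .
\end{align*}

Let $A_i'$ be the same statistic when the protocol is run with an independent copy of $b_i$ as the input of client $i$.
Then $\Ex A_i'=0$ and $\Ex (A_i')^2\le dD$.
Applying (ii) to the positive and negative parts of $A_i$ gives
\[
\Ex A_i\le(e^\epsilon-1)\Ex|A_i'|+8d\delta\le2\epsilon\sqrt{dD}+8d\delta .
\]
Since $n\delta\le0.01$, either $D\ge1/8$ or $D\ge d/(256n^2\epsilon^2)$.

\end{document}
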